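# A Short Proof of the Regret Bounds for Pricing Homogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huh and Kandasamy study a seller who posts price curves for $N$ data points over $T$ rounds. Buyers have one of $m$ known types, and a type is observed only when a sale occurs. Their main result is regret $\widetilde O(m\sqrt T)$ for stochastic buyers and $\widetilde O(m^{3/2}\sqrt T)$ for adversarial buyers. We give one short, elementary argument that yields the stronger bound $9\sqrt T+2\sqrt{mT\ln T}$ in both settings. We first index price curves by the utilities they leave to the $m$ types. This gives an explicit $O(\epsilon)$-approximation with at most $\epsilon^{-m}$ curves, without smoothness or diminishing returns. We then run exponential weights on these curves, occasionally giving the data away. A change of algorithm is necessary: on a three-type example, the perturbed-leader algorithm originally proposed for adversarial buyers has linear regret. We also give a short analysis of the original stochastic algorithm.

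## 1 Introduction

The owner of a dataset can often measure how useful it is for a given task. It is harder to know how many customers have that task, and customers who reject an offer leave little information behind. Chen, Huh and Kandasamy [CHK] turned this situation into an online learning problem.

**Model.** On each of $T$ rounds, the seller announces a price for every quantity of data up to $N$. A buyer with one of $m$ known valuation curves takes the quantity she likes best, possibly none. The seller learns her type if she buys. His revenue is compared with that of the best fixed price curve.

The argument in [CHK] has three parts. The first reduces price curves to step functions and rounds them to a two-level geometric grid, with further grids for smooth valuations and for diminishing returns. The second bounds the stochastic regret through a gap-dependent analysis of combinatorial semi-bandits. The third treats adversarial buyers by a variant of Follow-the-Perturbed-Leader (FTPL).

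### 1.1 Summary of our contributions

Our main result, Theorem 5.1, is that a single algorithm satisfies
$$
\mathbb E[R_T]\le 9\sqrt T+2\sqrt{mT\ln T}
$$
in both settings, using $O(T^{m/2})$ operations per round. Its entire proof is in Appendices A.1, A.2 and B.1 and invokes no outside theorem. Table 1 compares the guarantees.

| | Assumptions | Size of discretization | Time per round | Stochastic regret | Adversarial regret |
|---|---|---|---|---|---|
| [CHK] | M | $\widetilde O((N/\epsilon)^m)$ | $\widetilde O((N/m)^mT^{m/2})$ | $\widetilde O(m\sqrt T)$ | $\widetilde O(m^{3/2}\sqrt T)$ |
| [CHK] | M, S | $\widetilde O((L/\epsilon^2)^m)$ | $\widetilde O((LT)^m)$ | same | same |
| [CHK] | M, D | $\widetilde O((J/\epsilon^3)^m\log^mN)$ | $\widetilde O(J^mT^{3m/2})$ | same | same |
| This paper | none | $\epsilon^{-m}$ | $O(T^{m/2})$ | $O(\sqrt{mT\log T})$ | $O(\sqrt{mT\log T})$ |

*Table 1: Stated guarantees for $m$ types. M is monotonicity, S is smoothness with constant $L$, and D is diminishing returns with constant $J$. Each discretization loses $O(\epsilon)$ revenue. See Proposition 5.2 concerning the adversarial entries of [CHK].*

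**1. One discretization for all valuations.** In §3 we replace the three grids of [CHK] by one set of at most $\epsilon^{-m}$ curves.

*Key insights.* A curve has $N$ prices, but it leaves only $m$ utilities to the buyers. We round the utilities, take the lowest curve that gives no type more than its rounded utility, and apply a small discount. Among curves that collect almost the same payment from every type, we then keep only one.

**2. The stochastic setting.** Our main result covers this setting. Since Theorem 4.1 of [CHK] concerns a particular upper confidence bound (UCB) algorithm, we also reprove it for that algorithm in §4.

*Key insights.* A type contributes its confidence width to the regret only on rounds that increase its sample count. The widths can therefore be summed directly.

**3. The adversarial setting.** In §5 we prove the guarantee of Theorem 5.1 of [CHK], for every discretization and with a factor $m$ removed, using exponential weights. We also show that their theorem is false for the FTPL algorithm it names, so no proof could retain that algorithm.

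*Key insights.* We divide each observed payment by the probability of a sale. The relevant second moment is then at most an average payment divided by this probability. That ratio is at most one, because a buyer pays only when she buys.

### 1.2 Related work

**Discretizing prices.** The closest work is [CHK], whose grids develop those of Hartline and Koltun [HK]. We know of no later proof of their bounds. Protecting revenue against rounding by a proportional discount is an argument attributed to Nisan [BBHM]; see also Madarász and Prat [MP]. Recovering prices from buyers' utilities is a standard duality in mechanism design [R, NS]. Lemma 3.1 combines these two ideas.

**Learning with finitely many types.** Representing an action by its vector of payoffs against the types is familiar from Stackelberg games [BBHP], Bayesian persuasion [B+] and menu pricing [BB]. Reductions to linear bandits, as in [B+], offer another route to $\mathrm{poly}(m)\sqrt T$ regret, up to logarithms. We use payoff vectors only for a pigeonhole argument and need no linear bandit machinery.

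**One-sided feedback.** Our potential argument is that of Exp3 [ACFS], and paying occasionally for an informative action goes back to apple tasting [HLL]. The closest algorithms are Exp3-RTB of Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [CGGG] and WIN-EXP of Feng, Podimata and Syrgkanis [FPS]. We borrow exploration at the lowest price from the first, and division by the probability of winning from the second. Neither guarantee applies directly here. Exp3-RTB uses a total order on the actions, and WIN-EXP must be told, even after a loss, which actions would have won.

## 2 Problem setting and assumptions

Type $i\in[m]$ has a valuation $v_i:\{0,\dots,N\}\to[0,1]$ with $v_i(0)=0$. In [CHK] valuations are non-decreasing, but our theorems do not need this. Let $\mathcal P$ be the set of price curves $p:\{0,\dots,N\}\to[0,1]$ with $p(0)=0$.

**Purchases and revenue.** Facing $p$, type $i$ takes the largest maximizer $n_{i,p}$ of $v_i(n)-p(n)$ over $0\le n\le N$. Write
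$$
r(i,p)=p(n_{i,p}),\qquad S_p=\{i:n_{i,p}>0\}
$$
for her payment and for the set of types that buy. Every type buys under the zero curve, and
$$
0\le r(i,p)\le \mathbb 1\{i\in S_p\}. \tag{1}
$$
For a distribution $q$ on types, let $\mathrm{rev}(p)=\sum_iq_i\,r(i,p)$ and $\mathrm{OPT}=\sup_{p\in\mathcal P}\mathrm{rev}(p)$. A finite set $\overline{\mathcal P}\subset\mathcal P$ is an *$\alpha$-approximation* if, for every $q$, it contains a curve with $\mathrm{rev}(p)\ge\mathrm{OPT}-\alpha$.

### 2.1 The online problem

The seller knows the valuations and the horizon $T\ge2$. On round $t$ he posts $p_t\in\mathcal P$ and receives $r(i_t,p_t)$. He observes the type $i_t$ exactly when $i_t\in S_{p_t}$.

**Stochastic setting.** The types are independent draws from an unknown $q$, and
$$
R_T=T\cdot\mathrm{OPT}-\sum_{t=1}^T r(i_t,p_t).
$$

**Adversarial setting.** The types form an arbitrary sequence fixed in advance, and
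$$
R_T=\sup_{p\in\mathcal P}\sum_{t=1}^T r(i_t,p)-\sum_{t=1}^T r(i_t,p_t).
$$

## 3 Discretization of price curves through utilities

Fix an integer $k\ge1$ and put $\epsilon=1/k$. For each $u$ in the grid $\mathcal U=\{\epsilon^2,2\epsilon^2,\dots,1\}^m$, define
$$
f_u(n)=\max\Big\{0,\ \max_{j\in[m]}\big(v_j(n)-u_j\big)\Big\},\qquad p_u=(1-\epsilon)f_u. \tag{2}
$$
Both curves belong to $\mathcal P$. The curve $f_u$ is the lowest one under which each type $j$ has utility at most $u_j$.

**Lemma 3.1.** *For every $p\in\mathcal P$ there is $u\in\mathcal U$ such that $r(i,p_u)\ge r(i,p)-2\epsilon$ for all $i\in[m]$.*

Next we remove redundant curves. Partition $[0,1]^m$ into $k^m$ cubes of side $\epsilon$, and assign each curve $p$ to the cube containing $(r(1,p),\dots,r(m,p))$. To *thin* a set of curves is to keep one curve from each occupied cube.

> **Algorithm 1: Discretization through utilities**
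>
> **Given:** an integer $k\ge1$.
> 1. Form the curves $p_u$, $u\in\mathcal U$, and record what each type buys and pays under each.
> 2. Thin this set and return the result.

**Theorem 3.2.** *Thinning any $\alpha$-approximation gives an $(\alpha+\epsilon)$-approximation with at most $\epsilon^{-m}$ curves. In particular, Algorithm 1 returns a $3\epsilon$-approximation with at most $\epsilon^{-m}$ curves. It uses $O(mN\epsilon^{-2m})$ arithmetic operations.*

Both statements are proved in Appendix A.

## 4 Learning with stochastic buyers

This section concerns Algorithm 3 of [CHK] and is not needed for our main result. Let
$$
T_{i,t}=\sum_{s\le t}\mathbb 1\{i\in S_{p_s}\},\qquad
\bar q_{i,t}=\frac1{T_{i,t}}\sum_{s\le t}\mathbb 1\{i\in S_{p_s},\ i_s=i\}.
$$
Their algorithm posts the zero curve first, so that $T_{i,t}\ge1$ for $t\ge1$. On round $t+1$ it posts a curve in $\overline{\mathcal P}$ that maximizes
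$$
\widehat{\mathrm{rev}}_t(p)=\sum_{i=1}^m\Big(\bar q_{i,t}+\sqrt{\ln T/T_{i,t}}\Big)\,r(i,p).
$$

**Theorem 4.1.** *If $\overline{\mathcal P}$ is an $\alpha$-approximation, then in the stochastic setting this algorithm satisfies*
$$
\mathbb E[R_T]\le\alpha T+4m\sqrt{T\ln T}+2m+1.
$$

Taking $\alpha=O(1/\sqrt T)$ gives Theorem 4.1 of [CHK]. The proof is in Appendix C.

## 5 Learning with adversarial buyers

The following algorithm serves both settings. It changes its weights only after a sale, when $i_t$ is known.

> **Algorithm 2: Exponential weights with free rounds**
>
> **Given:** a finite set $\overline{\mathcal P}$ and $\theta\in(0,1]$. Set $W_1(p)=1$ for all $p\in\overline{\mathcal P}$.
>
> For $t=1,\dots,T$:
> 1. Let $Z_t=\sum_pW_t(p)$ and $w_t(p)=W_t(p)/Z_t$.
> 2. With probability $\theta$, post the zero curve. Otherwise post a curve drawn from $w_t$.
> 3. If there is no sale, set $\hat r_t\equiv0$. If there is a sale, set $\hat r_t(p)=r(i_t,p)/\pi_t$ for all $p$, where
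> $$\pi_t=\theta+(1-\theta)\sum_{p:\,i_t\in S_p}w_t(p).$$
> 4. Set $W_{t+1}(p)=W_t(p)\,e^{\theta\hat r_t(p)}$.

Once the purchases and payments of the types are tabulated, a round takes $O(|\overline{\mathcal P}|)$ operations.

**Theorem 5.1 (Main theorem).** *Let $\overline{\mathcal P}$ be an $\alpha$-approximation with $K$ curves. In both the adversarial and the stochastic setting, Algorithm 2 satisfies*
$$
\mathbb E[R_T]\le\alpha T+2\theta T+\frac{\ln K}{\theta}. \tag{3}
$$
*For $\theta=\min\{1,\sqrt{(1+\ln K)/(2T)}\}$, we have*
$$
\mathbb E[R_T]\le\alpha T+\sqrt{8T(1+\ln K)}. \tag{4}
$$
*If, moreover, $\overline{\mathcal P}$ is the output of Algorithm 1 with $k=\lfloor\sqrt T\rfloor$, then $K\le T^{m/2}$ and*
$$
\mathbb E[R_T]\le9\sqrt T+2\sqrt{mT\ln T}. \tag{5}
$$

The proof is in Appendix B.1. The regret theorems of [CHK] allow an arbitrary $O(1/\sqrt T)$-approximation. For any such set, (4) improves their adversarial bound $O(m\sqrt{T\log K})$. Thinning the set first, with $k=\lfloor\sqrt T\rfloor$, gives $O(\sqrt{mT\log T})$ in both settings, whatever its original size.

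**Why the algorithm must change.** Algorithm 4 of [CHK] draws, once, an independent exponential variable $\xi_p$ of mean $1/\theta$ for each $p\in\overline{\mathcal P}$. On round $t$ it posts the curve with the largest score $\xi_p+\sum_{s<t}r_s(p)$. After a sale it sets $r_t(p)=r(i_t,p)$. After a refusal it sets $r_t(p)=\sum_{i\notin S_{p_t}}r(i,p)$.

**Proposition 5.2.** *There is an instance with $N=1$, $m=3$ and a $0$-approximation of size two with the following property. For every $T$ divisible by $3$, there is a fixed sequence of types on which Algorithm 4 of [CHK] has $\mathbb E[R_T]\ge T/6-1/\theta$ for every $\theta>0$.*

Their choice of $\theta$ has $1/\theta=O(\sqrt T)$, so the regret is linear. The proof is in Appendix B.2. The step that fails in their analysis bounds the probability that the leader changes by applying memorylessness to $\xi_p$ at a threshold determined by past rewards. Those rewards depend on the prices posted, and hence on $\xi_p$ itself.

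## 6 Conclusion and discussion

The regret rates announced in [CHK] are attainable, and both can be lowered to $O(\sqrt{mT\log T})$. Two facts account for this: $m$ rounded utilities suffice to approximate any price curve, and payments occur only on rounds that reveal the type. We have not proved a matching lower bound.

**Computational complexity.** As in [CHK], the running time is exponential in $m$. Our per-round cost does not depend on $N$, but Algorithm 1 has a one-time cost of $O(mNT^m)$. For non-decreasing valuations, Appendix A.3 makes its dependence on $N$ logarithmic. When $N$ is much smaller than $\sqrt T$, the first grid of [CHK] can still be cheaper to construct.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $U_j=\max_n(v_j(n)-p(n))\in[0,1]$ be the utility of type $j$ under $p$. Choose $u\in\mathcal U$ with $U_j\le u_j\le U_j+\epsilon^2$ for all $j$. Then $v_j(n)-u_j\le p(n)$ for all $j$ and $n$, so $f_u\le p$.

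Suppose type $i$ takes $n$ points under $p$ and $n'$ points under $p_u$, where either may be zero. Then
$$
\begin{aligned}
U_i+\epsilon\,p(n)&=v_i(n)-(1-\epsilon)p(n)\\
&\le v_i(n)-(1-\epsilon)f_u(n)&&\text{since } f_u\le p\\
&\le v_i(n')-(1-\epsilon)f_u(n')&&\text{since } n' \text{ is optimal under } p_u\\
&\le u_i+\epsilon f_u(n')&&\text{by (2).}
\end{aligned}
$$
As $u_i-U_i\le\epsilon^2$, this gives $f_u(n')\ge p(n)-\epsilon$. Since $f_u\le1$, her new payment is $(1-\epsilon)f_u(n')\ge p(n)-2\epsilon$. ∎

### A.2 Proof of Theorem 3.2

Two curves in the same cube collect payments within $\epsilon$ of each other from every type. Thinning therefore loses at most $\epsilon$ revenue under any $q$, and it leaves at most $k^m$ curves. By Lemma 3.1, Algorithm 1 applies it to a $2\epsilon$-approximation. There are $k^{2m}$ vectors $u$, and computing $p_u$ and the $m$ responses to it takes $O(mN)$ operations. ∎

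### A.3 An optional speed-up for non-decreasing valuations

Let $G$ consist of $0$, $N$ and, for each $i\in[m]$ and $j\in[k^2]$, the least $n$ with $v_i(n)\ge j\epsilon^2$, if there is one. Binary search finds these at most $mk^2+2$ points. Define $p_u$ by (2) on $G$, and charge every other quantity the price of the next point of $G$ above it. By monotonicity and the tie-breaking rule, buyers choose only points of $G$.

In Appendix A.1, let $g$ be the largest point of $G$ with $g\le n$. Then $v_i(g)\ge v_i(n)-\epsilon^2$ and $f_u(g)\le f_u(n)$. Comparing $n'$ with $g$ instead of $n$ adds $\epsilon^2$ to the end of the displayed chain, so Lemma 3.1 holds with loss $3\epsilon$. After thinning we obtain a $4\epsilon$-approximation in $O(m^2k^{2m+2}+mk^2\log N)$ operations.

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Fix the sequence of types, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Define $\pi_t$ on every round by the formula in Algorithm 2. It is the conditional probability of a sale, so
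$$
\mathbb E_t[\hat r_t(p)]=r(i_t,p),\qquad
\mathbb E_t[\hat r_t(p)^2]=\frac{r(i_t,p)^2}{\pi_t}\le\frac{r(i_t,p)}{\pi_t}.
$$
Let $a_t=\sum_pw_t(p)\,r(i_t,p)\in[0,1]$. By (1),
$$
\pi_t\ge\theta+(1-\theta)a_t\ge\max\{\theta,a_t\}.
$$
In particular $0\le\theta\hat r_t(p)\le1$. Using $e^x\le1+x+x^2$ on $[0,1]$ and $\ln(1+y)\le y$, we get
$$
\mathbb E_t\Big[\ln\frac{Z_{t+1}}{Z_t}\Big]
\le\sum_pw_t(p)\,\mathbb E_t\big[\theta\hat r_t(p)+\theta^2\hat r_t(p)^2\big]
\le\theta a_t+\theta^2\frac{a_t}{\pi_t}
\le\theta a_t+\theta^2.
$$
Now sum over $t$ and take expectations. Since $Z_1=K$ and $\ln Z_{T+1}\ge\theta\sum_t\hat r_t(p)$, every $p\in\overline{\mathcal P}$ satisfies
$$
\sum_tr(i_t,p)\le\sum_t\mathbb E[a_t]+\theta T+\frac{\ln K}{\theta}.
$$
The seller's conditional expected revenue on round $t$ is $(1-\theta)a_t\ge a_t-\theta$. Applying the approximation property to the empirical distribution of $i_1,\dots,i_T$ shows that some $p\in\overline{\mathcal P}$ is within $\alpha T$ of the adversarial benchmark. This proves (3) in the adversarial setting.

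For the stochastic setting, average this bound over the sequence of types and use
$$
T\cdot\mathrm{OPT}=\sup_p\mathbb E\sum_tr(i_t,p)\le\mathbb E\sup_p\sum_tr(i_t,p).
$$

If the stated choice of $\theta$ is less than $1$, substituting it in (3) gives (4). Otherwise $1+\ln K\ge2T$, and (4) follows from $R_T\le T$. Finally, for $k=\lfloor\sqrt T\rfloor\ge\sqrt T/2$, Theorem 3.2 gives $\alpha T\le6\sqrt T$ and $\ln K\le\frac m2\ln T$. The right side of (4) is then at most $6\sqrt T+\sqrt{8T+4mT\ln T}$, which proves (5). ∎

### B.2 Proof of Proposition 5.2

Let types $1,2,3$ value the single data point at $0,\frac12,1$, and let $\overline{\mathcal P}$ consist of the prices $\frac12$ and $1$. Raising a price in $[0,\frac12]$ to $\frac12$, or a price in $(\frac12,1]$ to $1$, lowers no type's payment. Hence $\overline{\mathcal P}$ is a $0$-approximation. The buyers arrive in $T/3$ blocks, each with types $(1,1,3)$. The fixed price $1$ earns $1$ per block.

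Let $D$ be the score of price $1$ minus the score of price $\frac12$. Initially $D=\xi_1-\xi_{1/2}\le\xi_1$. Almost surely this is not a multiple of $\frac12$, so no ties occur under the updates below. The algorithm posts $1$ when $D>0$ and $\frac12$ when $D<0$.

- Type 3 always buys, and $D$ rises by $\frac12$.
- If type 1 arrives when $D>0$, the update sums over types 1 and 2, and $D$ falls by $\frac12$.
- If type 1 arrives when $D<0$, the update sums over type 1 alone, and $D$ is unchanged.

A block that starts with $D>1$ lowers $D$ by $\frac12$. In a block that starts with $D<1$, the two buyers of type 1 leave $D$ negative. Type 3 then pays only $\frac12$, and the block ends with $D<\frac12$.

Thus at most $2\xi_1$ blocks start with $D>1$. Each of them earns at most $1$, and every other block earns $\frac12$. It follows that
$$
R_T\ge\tfrac12\big(T/3-2\xi_1\big)=T/6-\xi_1.
$$
Taking expectations completes the proof. ∎

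## C Proof of Theorem 4.1

We use the textbook summation of confidence widths [S].

Whether $i\in S_{p_t}$ is decided before $i_t$ is drawn. The indicators $\mathbb 1\{i_t=i\}$ along the rounds with $i\in S_{p_t}$ are therefore independent Bernoulli$(q_i)$ variables. (To make this sequence infinite, post the zero curve after round $T$.) Apply Hoeffding's inequality and a union bound over $m$ types and $T$ sample sizes. With probability at least $1-2m/T$,
$$
|\bar q_{i,t}-q_i|\le\sqrt{\ln T/T_{i,t}}\qquad\text{for all } i\in[m],\ t\in[T].
$$
Let $p^\star$ maximize $\mathrm{rev}$ over $\overline{\mathcal P}$. On this event, for $t\ge2$, we have $\mathrm{rev}(p^\star)\le\widehat{\mathrm{rev}}_{t-1}(p^\star)\le\widehat{\mathrm{rev}}_{t-1}(p_t)$. Hence, by (1),
$$
\mathrm{rev}(p^\star)-\mathrm{rev}(p_t)\le2\sum_{i\in S_{p_t}}\sqrt{\frac{\ln T}{T_{i,t-1}}}.
$$
Each time type $i$ appears in this sum, its counter increases by one. Its total contribution is thus at most $2\sqrt{\ln T}\sum_{j=1}^Tj^{-1/2}\le4\sqrt{T\ln T}$.

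Since $\mathbb E[r(i_t,p_t)]=\mathbb E[\mathrm{rev}(p_t)]$, it remains to sum over the $m$ types and to add $1$ for the first round, $2m$ for the failure event, and $\alpha T$ for the discretization. ∎
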